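# Minimax estimation of the spatial effect in a varying-coefficient spatial autoregressive model with spatially heterogeneous covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A varying-coefficient spatial autoregressive model is considered in which the covariates are independent across units, with unknown distributions that may change arbitrarily between locations. The coefficient functions have smoothness $s>0$ in a $d$-dimensional index, and the covariate distributions have smoothness $\gamma\ge0$. The weights are nonnegative and the spatial effect is nonnegative or slightly negative. Write $S=s+\gamma$. On every sparse network with bounded row and column sums, the spatial effect is shown to be root-$n$ estimable if and only if $S\ge d/4$. Below this threshold, $n^{-3S/(2S+d)}$ is a minimax lower bound up to logarithms. It is attained when $s\le\gamma$, and when $s\le1$ and the only regressor is the intercept. For networks with $h\le n^{2/3}$ neighbors that satisfy a factorization condition, the parametric rate $\sqrt{h/n}$ is attained if $h\le n^{4S/d-1}$ or $s>d/4$. Under group interactions, every estimator misses this rate by a power of $n$ if $s<d/4$ and $h$ exceeds $n^{4S/d-1}$ by a power of $n$.

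*Keywords:* Minimax rate; Quadratic moments; Semiparametric varying coefficient; Spatial autoregression; Spatial heterogeneity

## 1. Introduction

Neighboring units tend to have similar covariates. Any part of a covariate effect that a fitted model misses is therefore spatially correlated, and can be mistaken for a spillover (McMillen, 2003). This is a main reason for adding nonparametric components to spatial autoregressions.

Sun, Zhang and Huang (2019) proposed a series two-stage least squares estimator for a spatial autoregression with varying coefficients. They approximate the coefficients and several conditional expectations, one of them involving the spatial lag, by series common to all units. With splines and a scalar index, their conditions require smoothness above $1/2$. Estimators for related models were given by Su and Jin (2010), Su (2012), Zhang (2013), Malikov and Sun (2017) and Geniaux (2026). These papers provide sufficient conditions. They do not determine how much smoothness is needed to separate a spillover from a covariate effect.

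We study this question in the model
$$y_i=\lambda\sum_{j=1}^n w_{ij}y_j+x_i^T\alpha(u_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$
Here $W=(w_{ij})$ is known, $u_i\in[0,1]^d$, and $x_i\in\mathbb R^p$ has first component one. Regressors with constant coefficients are included in $x_i$. Each unit has its own unknown covariate distribution, so neighbors may resemble each other in any pattern.

Let $s$ be the smoothness of $\alpha$, let $\gamma$ be that of the covariate distributions, and put $S=s+\gamma$. Our assumptions are collected in Condition A of Section 3. In particular, $W$ is nonnegative and $\lambda$ is at most slightly negative. There are two main findings.

On every sparse network, $\lambda$ is root-$n$ estimable exactly when $S\ge d/4$. Below the threshold, no estimator improves on $n^{-3S/(2S+d)}$ by more than logarithms, even with strong instruments. We attain this rate when $s\le\gamma$, and when $p=1$ and $s\le1$.

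With $h$ neighbors per unit, the parametric benchmark is $\sqrt{h/n}$ (Lee, 2004; see also Hayes and Levin, 2024, and Wang and Jadbabaie, 2025). We treat $h\le n^{2/3}$ for a class of weights that includes group interactions and positive definite distance kernels. Local residuals attain the benchmark when $h\le n^{4S/d-1}$. If $s>d/4$, it is attained for all $h\le n^{2/3}$, because large neighborhoods reveal which of them have similar covariate distributions. Under group interactions, neither threshold exponent can be improved.

The closest minimax theory concerns independent, identically distributed data. Robins et al. (2008, 2009) studied functionals with rough nuisance functions. For the error variance under random design, the rate below the root-$n$ threshold is $n^{-4s/(4s+d)}$ when $s\le1$ (Shen et al., 2020; Aronow and Lopatto, 2026). The case $s>1$ is treated by the latter authors and by Dobriban et al. (2026). Our rate at $\gamma=0$ is strictly slower, because a spatial link has two ends and the covariate effect must be removed at both. To our knowledge, minimax rates for $\lambda$ under unknown, heterogeneous covariate distributions have not been published.

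Section 2 constructs the estimator. Section 3 states the results, and Section 4 illustrates them. Section 5 concludes. The proofs are in the Appendix.

## 2. Semiparametric estimation by quadratic moments

Let $Y=(y_i)$, $m_i=x_i^T\alpha(u_i)$, $e=m+\varepsilon$ and $G=W(I-\lambda W)^{-1}$, so that $WY=Ge$. Put $M=n/h$. We use a known factorization $W=BVB$, specified in Condition A.2. For sparse networks, $h=1$, $B=I$ and $V=W$.

### 2.1. Local residuals

Throughout, $J$ and $K$ are powers of $2^d$, and $N$ is the least such power with $N\ge n$. Let $\mathcal C_J$ be the partition of $[0,1]^d$ into $J$ equal cubes. Let $\ell=\lceil\max(s,\gamma)\rceil-1$. Write $Q_J(u,v)$ for the kernel of the $L^2$ projection onto piecewise polynomials of degree at most $\ell$ on $\mathcal C_J$. Fix $K\ge N$ and put $\kappa=K/n$.

Partition the units into fixed sets $\mathcal I_1,\mathcal D_1,\mathcal I_2,\mathcal D_2$ with
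$$|\mathcal D_r|\ge n/5,\qquad \sum_{i\in\mathcal I_1,\,j\in\mathcal I_2}w_{ij}^2\ge\|W\|_F^2/32 .$$
Such a partition exists for large $n$: a uniformly random one meets the first requirement with probability tending to one, and the second with probability at least $1/32$. We call $\mathcal I_r\cup\mathcal D_r$ side $r$.

Draw independent fair coins $c_i\in\{0,1\}$ for $i\in\mathcal I_1\cup\mathcal I_2$, and call $i$ active if $c_i=1$. Let $\mathcal G$ be generated by the coins and by the covariates of the units with $c_i=0$.

Given features $\phi_i\in\mathbb R^k$ and a kernel $\mathcal K$, define an $n\times n$ matrix $\Omega_r$ whose rows outside $\mathcal I_r$ are zero. For $i\in\mathcal I_r$ and $t\in\mathbb R^n$, set
$$(\Omega_rt)_i=\frac{2c_i}{|\mathcal D_r|^k}\sum_{i_1,\dots,i_k}\mathcal K(u_i,u_{i_1},\dots,u_{i_k})\prod_{a=1}^k\phi_{i_a,a}\;\det\begin{pmatrix}\phi_{i_1}^T&t_{i_1}\\ \vdots&\vdots\\ \phi_{i_k}^T&t_{i_k}\\ \phi_i^T&t_i\end{pmatrix}.\tag{2}$$
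The sum is over distinct members of $\mathcal D_r$. We use two versions.

*Version I.* Take $\phi_i=x_i\otimes\psi(u_i)$, where $\psi$ lists the monomials of degree at most $\ell$ after the $\mathcal C_K$-cube of $u_i$ is rescaled to $[0,1]^d$. Let $\mathcal K=K^k$ if all its arguments lie in one cube of $\mathcal C_K$, and zero otherwise. We require $K=N$ unless $k=1$.

*Version II,* for $s\le\gamma$ and $K=O(n^{3/2})$. Take $\phi_i=x_i$ and
$$\mathcal K(v_0,\dots,v_p)=\sum_{\mathcal A\subset\{0,\dots,p\},\ |\mathcal A|\le2}\int\prod_{a\in\mathcal A}(Q_K-Q_N)(u,v_a)\prod_{a\notin\mathcal A}Q_N(u,v_a)\,du .$$

Determinants avoid the bias caused by inverting an estimated Gram matrix, as in volume sampling (Dereziński and Warmuth, 2018). The truncation in Version II follows the approach of Kerkyacharian and Picard (1996) to cubic functionals.

### 2.2. Removing directions of covariate similarity

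Define
$$K_*=\max\{n,(nh)^{d/(d+4\gamma)}\},\qquad H=hK_*^{-2S/d}.\tag{3}$$
For distinct $i,j\in\mathcal I_r$, let
$$\hat A_{r,ij}=4(1-c_i)(1-c_j)\,x_i^Tx_j\sum_JJ^{-2s/d}Q_J(u_i,u_j),$$
and set the other entries to zero. The sum runs from $N$ to the first power $J_*\ge K_*$.

Put $M_0=\lceil M/\log n\rceil$. Let $\Pi_r$ project onto the orthogonal complement of the $2M_0$ eigenvectors of $B\hat A_rB$ with the largest absolute eigenvalues. This step is used only when $K=N$ and $H\log^3n<hn^{-2S/d}$. Otherwise $\Pi_r=I$.

### 2.3. The estimator

Let
$$v_r(l)=\Pi_rB\Omega_r(Y-lWY),\qquad q_r=\Pi_rB\Omega_rWY .$$
The function $v_1(l)^TVv_2(l)$ is a quadratic moment in the sense of Lee (2007) and Lin and Lee (2010). The *root estimator* is the zero at which its derivative is negative, or $0$ if there is none; compare Jin and Lee (2012).

The *switching estimator* uses a target accuracy $\rho_n$ and a small constant $\vartheta>0$. It equals the root estimator if $\max_r|q_r|^2\le\vartheta M/\rho_n$. Otherwise it minimizes $|v_r(l)|^2$ for the $r$ with the larger $|q_r|$. In that case the spatial lag varies enough for least squares to be accurate, as in Lee (2002).

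## 3. Asymptotic results

Fix $C_0\ge4$. For $t>0$, let $\mathcal H(t)$ be the Hölder ball of order $t$ and radius $C_0$, defined with derivatives up to order $\lceil t\rceil-1$. Let $\mathcal H(0)$ contain the measurable functions bounded by $C_0$. We write $\|\cdot\|$ for the spectral norm.

**Condition A.** Let $1\le h\le n^{2/3}$.

- A.1 $W$ is nonnegative with zero diagonal, row sums at most 1, column sums at most $C_0$, and $\|W\|_F^2\ge M/C_0$.
- A.2 $W=BVB$, where $B$ is symmetric, $I/h\preceq B^2\preceq C_0I$, $(B^2)_{ii}\le C_0/h$ and $\|V\|\le C_0$.
- A.3 The triples $(x_i,u_i,\varepsilon_i)$ are independent, and the entries of $x_i$ are bounded by $C_0$. Given $(x_i,u_i)$, the error has mean zero, variance $\sigma_i^2\ge1/C_0$ and fourth moment at most $C_0$.
- A.4 The components of $\alpha$ lie in $\mathcal H(s)$, where $s>0$.
- A.5 The index $u_i$ has a density $p_i$. The matrix $\Gamma_i(u)=p_i(u)E(x_ix_i^T\mid u_i=u)$ satisfies $\Gamma_i\succeq I/C_0$ and has entries in $\mathcal H(\gamma)$, where $\gamma\ge0$.
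- A.6 We have $-\lambda_*\le\lambda<1$, and the absolute row and column sums of $(I-\lambda W)^{-1}$ are at most $C_0$. Here $\lambda_*>0$ is a sufficiently small constant depending only on $(C_0,p,d,s,\gamma)$.

We call $W$ *sparse* if A.1 holds with $h=1$. Then A.2 holds with $B=I$. Row-normalized contiguity matrices of bounded degree are examples.

*Group interactions* have $W=(hP_g-I)/(h-1)$, where $P_g$ averages within disjoint groups of size $h\ge2$. They satisfy A.2 with $B^2=P_g+I/h$.

Conditions A.1 and A.2 also hold, for large enough $C_0$, for row-normalized kernel weights $W=D^{-1}(\mathbf K-I)$. Here $\mathbf K$ is nonnegative and positive semidefinite with unit diagonal, and both $D_{ii}=\sum_{j\ne i}\mathbf K_{ij}$ and $\sum_{j\ne i}\mathbf K_{ij}^2$ are of order $h$. Take $B^2=(\mathbf K+h^2D^{-1}\mathbf KD^{-1}+I)/h$ and apply the Cauchy–Schwarz inequality.

Condition A.5 imposes no relation among the $\Gamma_i$, or between them and $W$. Our upper bounds therefore also hold for dependent covariates, provided Condition A holds given a latent spatial field.

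For a given $W$, let $\mathcal R_n$ be the infimum of those $r$ for which some estimator, possibly randomized, has $P(|\hat\lambda-\lambda|>r)\le1/4$ under every distribution satisfying Condition A. All statements are for large $n$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(C_0,p,d,s,\gamma)$, and stochastic orders are uniform over Condition A.

### 3.1. Properties of the estimator

For a matrix $\Omega$, let $|\Omega|$ be the matrix of absolute values of its entries.

**Lemma 1.** *Under Condition A, the following hold for $\Omega=\Omega_r$ and active $i\in\mathcal I_r$, conditionally on $\mathcal G$.*

(i) $|E(\Omega e)_i|\lesssim K^{-S/d}+n^{-1}$.

(ii) $E(\Omega_{ii}\mid x_i,u_i)\asymp1$.

(iii) *$E|\Omega_{ia}|\lesssim1/n$ for $a\ne i$. There are functions $\omega_i\ge0$ of the covariates on side $r$ such that $E\omega_i\lesssim1$, $E\omega_i^2\lesssim\kappa$, $\sum_a|\Omega_{ia}|\lesssim\omega_i$ and $|(\Omega m)_i|\le o(1)\,\omega_i$.*

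(iv) *The matrix $E|\Omega||\Omega|^T$ has norm $O(\kappa)$. So do the covariance matrices of $\Omega e$, $\Omega Ge$, $(\Omega_{ii})_i$ and $(\Omega_{ii}\sigma_i^2)_i$. That of $\Omega m$ has norm $o(\kappa)$.*

**Lemma 2.** *Assume Condition A and let $\zeta=\max_r|E(v_r(\lambda)\mid\mathcal G)|$. Then $\zeta^2\lesssim nK^{-2S/d}+1$. If Version I is used with the projection step, then $\zeta^2=O_p(\sqrt M+MH\log^3n)$.*

**Theorem 1.** *Under Condition A,*
$$\sqrt{h/n}\ \lesssim\ \mathcal R_n\ \lesssim\ \rho_n:=\sqrt{h/n}+\min\{hn^{-2S/d},\,H\log^3n\}.$$
*When $\rho_n\to0$, the switching estimator with Version I and $K=N$ attains the upper bound. In particular, $\mathcal R_n\asymp\sqrt{h/n}$ if $h\lesssim n^{4S/d-1}$ or $s>d/4$.*

The last assertion follows from the identity
$$H\sqrt{n/h}=\min\big\{(hn^{1-4S/d})^{1/2},\ (nh)^{(d-4s)/(2d+8\gamma)}\big\}.\tag{4}$$

### 3.2. Minimax rates and thresholds

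**Theorem 2.** *Let $W$ be any sparse weight matrix, and assume Condition A.*

(a) *If $S\ge d/4$, then $\mathcal R_n\asymp n^{-1/2}$.*

(b) *If $S<d/4$, then $\mathcal R_n\gtrsim n^{-3S/(2S+d)}(\log n)^{-16}$. For $p\ge2$, this remains true when the errors are Gaussian and $\alpha$ is restricted to any fixed sup-norm neighborhood of the constant vector $(0,1,0,\dots,0)^T$.*

(c) *Suppose $S<d/4$, and that either $s\le\gamma$, or $p=1$ and $s\le1$. Then $\mathcal R_n\lesssim n^{-3S/(2S+d)}$. The root estimator with $K\asymp n^{3d/(2d+4S)}$ attains this bound.*

In the second statement of (b), the spatial lag of the second regressor is a strong instrument. The slow rate is thus not caused by weak instruments.

**Theorem 3.** *For group interactions, under Condition A,*
$$\mathcal R_n\gtrsim(\log n)^{-18}\min\{1,H,H'\},\qquad H'=h\,(hn^2)^{-2S/(d+4S)} .$$
*This holds even with identically distributed Gaussian errors.*

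Since $H'\sqrt{n/h}=(hn^{1-4S/d})^{d/(2d+8S)}$, Theorems 1 and 3 together with (4) give the following.

**Corollary 1.** *Consider group interactions with $h\asymp n^a$, under Condition A.*

(a) *If $s>d/4$ or $a\le4S/d-1$, then $\mathcal R_n\asymp\sqrt{h/n}$.*

(b) *If $s<d/4$ and $a>4S/d-1$, then $\mathcal R_n\ge n^c\sqrt{h/n}$ for some $c>0$ that may depend on $a$. If also $H\le\min(1,H')$, then $\mathcal R_n$ equals $H$ up to logarithmic factors.*

## 4. Illustrations with a scalar index

Sun, Zhang and Huang (2019) use contiguity weights in their application and groups of size ten in their simulations. Both designs are sparse. For $d=1$, Theorem 2 shows that $s\ge1/4$ is necessary and sufficient for root-$n$ estimation when $\gamma=0$. If $s=\gamma$, the threshold is $1/8$. Below it the rate is $n^{-6s/(4s+1)}$ up to logarithms, for any fixed number of varying coefficients.

Those authors also point out the difficulty of choosing the series length by cross-validation. For estimating $\lambda$ at the parametric rate, Theorem 1 uses a fixed choice: about one cube per observation.

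Now let the groups grow, with $\gamma=0$. For $s$ slightly above $1/4$, the bound without projection gives the parametric rate only for $h\le n^{4s-1}$. The projection extends this to all $h\le n^{2/3}$. For $s=1/5$ and $h=\sqrt n$, the minimax rate is $n^{-1/10}$ up to logarithms, whereas the parametric rate is $n^{-1/4}$.

## 5. Concluding remarks

Under Condition A, we have located the smoothness threshold for estimating the spatial effect at the parametric rate, on every sparse network and under group interactions. At $s=d/4$ with growing groups, a logarithmic gap remains.

Below the threshold, the exact exponent is established only in the cases of Theorem 2(c) and Corollary 1(b). We have not treated $h>n^{2/3}$ or substantially negative $\lambda$. The estimators use the constants in Condition A and are designed to attain rates. Their limiting distributions and finite-sample performance remain to be studied.

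## Appendix A. Proofs

By A.2, $\|B\|_F^2\lesssim M$ and $\|W\|_F^2\lesssim M$. Also $M\ge n^{1/3}$.

Suppose $X,X'$ are independent, with means $\mu,\mu'$ and covariance matrices of norm $O(\kappa)$. Expanding around the means gives, for any fixed matrix $P$,
$$E(X^TPX'-\mu^TP\mu')^2\lesssim\kappa|P\mu'|^2+\kappa|P^T\mu|^2+\kappa^2\|P\|_F^2.\tag{5}$$

**Proof of Lemma 1.** Define
$$\chi=n^k\,1\{v_0,\dots,v_k\text{ share a cube of }\mathcal C_N\}\Big(1+\kappa\sum_{a<b}1\{v_a,v_b\text{ share a cube of }\mathcal C_K\}\Big).$$
Then $|\mathcal K|\lesssim\chi$. This is immediate in Version I. In Version II it follows from $|Q_J(u,v)|\lesssim J\,1\{u,v\text{ share a cube of }\mathcal C_J\}$. The densities are bounded, so $E(\chi\mid u_i)\lesssim1$ for every tuple in (2).

*Assertions (iii) and (iv).* Consider two overlapping tuples, headed by $i$ and $i'$, with $t$ distinct indices in total. Bound the second envelope by $C\kappa n^k$. Each of its $t-k-1$ new points must lie in the cube of the first tuple. Hence $E\chi\chi'\lesssim\kappa n^{2k+1-t}$. There are $O(n^{t-1})$ such pairs if $i=i'$, and $O(n^{t-2})$ otherwise. Therefore
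$$n^{-2k}\sum_{\text{overlapping}}E\chi\chi'\lesssim\kappa\,(1\{i=i'\}+n^{-1}).\tag{6}$$

Let $\omega_i$ be $n^{-k}$ times the sum of $\chi$ over the tuples headed by $i$. In the determinant defining $(\Omega m)_i$, we may subtract $x^T\alpha(u_i)$ from the last column. The entries of that column are then $O(n^{-\min(s,1)/d})$. With (6), this proves (iii).

Disjoint tuples are independent, and only overlapping tuples enter $|\Omega||\Omega|^T$. Thus (6) gives all of (iv) except the claim for $\Omega Ge$.

For that claim, apply the Efron–Stein inequality to $a^T\Omega Ge$, with $a$ fixed. Resampling unit $j$ changes this quantity by
$$a^T(\Omega-\Omega')Ge'+(G^T\Omega^Ta)_j(e_j-e_j').$$
The first term involves only tuples containing $j$, and the entries of $Ge'$ have bounded second moments given the covariates. By (6), its second moments sum over $j$ to $O(\kappa|a|^2)$. Those of the second term sum to $O(E|\Omega^Ta|^2)=O(\kappa|a|^2)$.

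*Assertions (i) and (ii).* Let $\bar\Gamma$ be the average of $\Gamma_j$ over $\mathcal D_r$, and let $f_i$ be the first column of $\Gamma_i$. In computing expectations we may draw the $k$ units independently from the average distribution on $\mathcal D_r$. The error is $O(1/n)$, because repeated indices make up a fraction $O(1/n)$ of all tuples.

In Version I, let $\Gamma_c=\int_c\bar\Gamma\otimes\psi\psi^T$ for each cube $c$. The eigenvalues of $K\Gamma_c$ are of order one. By multilinearity, the expectation in (ii) is $2\det(K\Gamma_c)+O(1/n)$ for the cube containing $u_i$.

Let $\alpha_c$ be the $\bar\Gamma$-weighted projection of $\alpha$ onto polynomials of degree at most $\ell$ on $c$. The Schur complement formula gives
$$E(\Omega e)_i=2\int f_i^T\check\alpha+O(1/n),\qquad\check\alpha=\sum_c\det(K\Gamma_c)(\alpha-\alpha_c)1_c .\tag{7}$$
We have $|\check\alpha|\lesssim K^{-s/d}$. By orthogonality, $f_i$ may be replaced on $c$ by $f_i-\bar\Gamma\pi$ for any polynomial vector $\pi$ of degree at most $\ell$. A Taylor polynomial of $\bar\Gamma^{-1}f_i$ makes this difference $O(K^{-\gamma/d})$; take $\pi=0$ if $\gamma=0$. This proves (i).

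In Version II, $Q_N1=Q_K1=1$, so $\int\mathcal K\,dv_1\cdots dv_p=1$. Since $\gamma>0$, the expectation in (ii) is $2\det\bar\Gamma(u_i)+o(1)$. For (i), note that the matrix
$$F(u)=\begin{pmatrix}\bar\Gamma&\bar\Gamma\alpha\\ f_i^T&f_i^T\alpha\end{pmatrix}(u)$$
is singular. Each monomial of $\det F$ has $p$ factors of smoothness $\gamma$ and one of smoothness $s$.

Replace these factors one at a time by their $Q_K$-projections. Each replacement changes the integral by $\int(g-Q_Kg)g'$, where $g'$ is the product of the other factors. By orthogonality, we may subtract a piecewise polynomial from $g'$. One of the two approximation errors is then $O(K^{-s/d})$ and the other is $O(K^{-\gamma/d})$. Hence $\int\det(Q_KF)=O(K^{-S/d})$.

Now expand each row using $Q_K=Q_N+(Q_K-Q_N)$. Up to $O(1/n)$, the quantity $E(\Omega e)_i/2$ consists of the terms with at most two differences. The omitted terms are $O(n^{-(s+2\gamma)/d})$. This is $O(K^{-S/d})$, since $s+2\gamma\ge3S/2$ and $K\lesssim n^{3/2}$. ∎

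**Proof of Lemma 2.** The first bound follows from Lemma 1(i). For the second, fix a side and drop the index $r$. For $i,j\in\mathcal I$, put
$$\mu_i=\int f_i^T\check\alpha,\qquad\mu_i^\circ=\int f_i^TQ_{J_*}\check\alpha,\qquad A_{ij}=\sum_JJ^{-2s/d}\langle Q_Jf_i,Q_Jf_j\rangle,$$
with zeros elsewhere. Let $\xi=\sum_JJ^{-2s/d}\sqrt{JM}$.

By orthogonality, $|\mu_i-\mu_i^\circ|\lesssim K_*^{-S/d}$. Hence $|B(\mu-\mu^\circ)|^2\lesssim MH$. The vector $B((2c_i-1)\mu_i)_i$ has expected squared length $O(Mn^{-2S/d})=O(\xi)$. By (7), it remains to bound $|\Pi B\mu^\circ|$.

Telescope $Q_{J_*}\check\alpha$ into functions in the ranges of the $Q_J$, with norms $O(J^{-s/d})$. The Cauchy–Schwarz inequality gives
$$\mu^\circ\mu^{\circ T}\preceq C\log n\cdot A.\tag{8}$$

Next, for fixed $z$,
$$E|B(\hat A-A)z|^2\lesssim\xi^2|z|^2.\tag{9}$$
To see this, consider one level $J$ without its weight. Its kernel is unbiased, and has second moment $O(J)$ and bounded conditional means. In the Hoeffding decomposition, the degenerate part contributes $O(JM|z|^2)$. The two linear parts contribute $O(nM|z|^2)$ and $O(n|z|^2)$. The omitted diagonal contributes $O(|z|^2)$. Minkowski's inequality gives (9).

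Write $A_B=BAB$ and $\hat A_B=B\hat AB$. By (9), $\|\hat A_B-A_B\|_F=O_p(\xi\sqrt M)$. Also $\operatorname{tr}A_B\lesssim n^{1-2s/d}\lesssim M\xi$, because $h\le n^{2/3}$. Weyl's inequality for singular values gives
$$\|\Pi\hat A_B\|\le\frac{\operatorname{tr}A_B}{M_0}+\frac{\|\hat A_B-A_B\|_F}{\sqrt{M_0}}=O_p(\tau),\qquad\tau=\xi\log n .$$

Split $B\mu^\circ$ according to whether the eigenvalues of $A_B$ exceed $\tau$. By (8), this gives $B\mu^\circ=w+A_By$ with nonrandom vectors satisfying $|w|^2\lesssim\tau\log n$ and $|y|^2\lesssim\log n/\tau$. By (9),
$$|\Pi A_By|\le|\Pi\hat A_By|+|(\hat A_B-A_B)y|=O_p(\tau|y|).$$
Thus $|\Pi B\mu^\circ|^2=O_p(\xi\log^2n)$.

If $s>d/4$, then $\xi\log^2n=o(\sqrt M)$. If $s\le d/4$, then $\xi\lesssim K_*^{1/2-2s/d}\sqrt M\log n=MH\log n$. The equality uses $K_*>n$, which holds whenever the projection is applied. ∎

**Proof of Theorem 1.** Two Gaussian laws with covariances at least $I/2$ satisfy
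$$\mathrm{TV}\lesssim|\text{difference of means}|+\|\text{difference of covariances}\|_F,\tag{10}$$
by the formula for their Kullback–Leibler divergence and Pinsker's inequality. For the lower bound, take $\alpha=0$ and standard normal errors, and compare $\lambda=0$ with $\lambda=c/\sqrt M$ for small $c$.

For the upper bound we may assume $\rho_n\to0$, since $\lambda$ is bounded. Put $v_r=v_r(\lambda)$, $\delta=\lambda-l$ and $P=B\Pi_1V\Pi_2B$, and write
$$M^{-1}v_1(l)^TVv_2(l)=A_0+A_1\delta+A_2\delta^2.$$
If $A_1>0$ and $A_1^2>4|A_0A_2|$, the root estimator has error at most $2|A_0|/A_1$.

The first two steps assume only $\kappa=o(\sqrt M)$, and will be used again.

*Step 1: the constant term.* The two sides are independent given $\mathcal G$, and $\|P\|_F^2\lesssim M$. By (5),
$$A_0=O_p(\zeta^2/M+\kappa/\sqrt M).\tag{11}$$

*Step 2: the main part of the slope.* We show that, for some $c>0$, with probability tending to one,
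$$(\Omega_1G\varepsilon)^TP\Omega_2\varepsilon+(\Omega_1\varepsilon)^TP\Omega_2G\varepsilon\ge cM.\tag{12}$$
Given all covariates and coins, the variance of the left side is $O(\|\Omega_1^TP\Omega_2\|_F^2)$. By Lemma 1(iv), this is $O_p(\kappa^2M)=o_p(M^2)$.

The conditional mean of the first term is $\operatorname{tr}(G^T\Omega_1^TP\Omega_2\Lambda)$, where $\Lambda=\operatorname{diag}(\sigma_i^2)$. If the projection is used, then $\kappa\asymp1$, and $W-P$ has bounded norm and rank at most $4M_0$. Its singular vectors are $\mathcal G$-measurable. By Lemma 1(iv), replacing $P$ with $W$ therefore changes the trace by $O_p(M_0)=o_p(M)$.

The trace becomes
$$\sum_{i,j}w_{ij}\sum_{a,b}\Omega_{1,ia}G_{ab}\Omega_{2,jb}\sigma_b^2 .$$
By Lemma 1(iii), the terms with $(a,b)\ne(i,j)$ have total expected absolute value $O(1)$. Apply (5) to the remaining terms, using Lemma 1(ii) and (iv). The second term of (12) is handled in the same way. The left side of (12) is thus
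$$\sum_{i\in\mathcal I_1,\,j\in\mathcal I_2}c_ic_jw_{ij}(a_{ij}G_{ij}+b_{ij}G_{ji})+o_p(M),\qquad a_{ij},b_{ij}\asymp1 .$$
By (5) and the choice of partition, $\sum c_ic_jw_{ij}^2\gtrsim M$ with probability tending to one. If $\lambda\ge0$, then $G\ge W\ge0$ entrywise. If $\lambda<0$, then $\|G-W\|_F\lesssim\lambda_*\sqrt M$, so replacing $G$ by $W$ costs $O(\lambda_*M)$. This proves (12) for small $\lambda_*$.

*Step 3: the root branch.* Now $\kappa\asymp1$. Lemma 2 gives $\zeta+1=O_p(\sqrt{M\rho_n})$, so $A_0=O_p(\rho_n)$.

Let $\bar q_r=E(q_r\mid\mathcal G)$ and $q_r^m=\Pi_rB\Omega_rGm-\bar q_r$. By Lemma 1(iv), both $|q_r-\bar q_r|$ and $|q_r^m|$ are $O_p(\sqrt M)$. Decompose
$$q_1^TVv_2=(\Omega_1G\varepsilon)^TP\Omega_2\varepsilon+\bar q_1^TVv_2+(q_1^m)^TV\Pi_2B\Omega_2\varepsilon+(q_1-\bar q_1)^TV\Pi_2B\Omega_2m .$$
The last three terms are bounded as follows.

- The second term is $|\bar q_1|\,O_p(\sqrt{M\rho_n})$.
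- Every cube contains $O_p(\log n)$ points, uniformly, so $\|\Omega_2\|=O_p(\log^kn)$. Conditioning on the covariates shows that the third term is $O_p(\sqrt M\log^kn)=o_p(M)$.
- Lemma 1(iv) gives $|\Pi_2B\Omega_2m|\le\zeta+o_p(\sqrt M)$. Hence the fourth term is $o_p(M)$.

The same bounds hold for $v_1^TVq_2$. On the event $\max_r|q_r|^2\le\vartheta M/\rho_n$, it follows that
$$A_1\ge c-\sqrt\vartheta\,O_p(1)-o_p(1),\qquad|A_0A_2|\le\vartheta\,O_p(1).$$
For small $\vartheta$, the root estimator therefore has error $O(\rho_n)$ on this event, outside a set of probability at most $1/10$.

*Step 4: the least squares branch.* Suppose $|q_r|^2>\vartheta M/\rho_n$. We have
$$|q_r^Tv_r|\le|\bar q_r^Tv_r|+|q_r-\bar q_r||v_r|=|q_r|\,O_p(\sqrt{M\rho_n})+O_p(M).$$
The error $|q_r^Tv_r|/|q_r|^2$ is thus $O_p(\rho_n/\vartheta)$. ∎

**Proof of Theorem 2(a) and (c).** Part (a) is Theorem 1 with $h=1$.

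For (c), use Version II if $s\le\gamma$. Otherwise $p=1$ and $\gamma<s\le1$, so Version I applies with $k=1$. Here $P=W$ and $\kappa=o(\sqrt n)$. By (11) and Lemma 2,
$$A_0=O_p(K^{-2S/d}+Kn^{-3/2})=O_p(n^{-3S/(2S+d)}).$$
Lemma 1(iii) and the independence of the sides give $E|A_2|\lesssim1$ and $E|(\Omega_1Ge)^TW\Omega_2m|=o(n)$.

The entries of $Gm$ are bounded. With $\omega$ denoting the vector of the $\omega_i$ on side 1,
$$E\{(\Omega_1Gm)^TW\Omega_2\varepsilon\}^2\lesssim E\big|\,|\Omega_2|^TW^T\omega\big|^2\lesssim\kappa^2n=o(n^2).$$
The same bounds hold with the sides exchanged. By (12), $A_1\ge c-o_p(1)$, and the result follows. ∎

The remaining proofs use priors that couple $\alpha$ to the covariate densities. Such couplings go back at least to Robins et al. (2009). The one below makes the responses nearly Gaussian given the covariates.

**A family of priors.** From now on $k$ indexes random fields, and $\varpi=(\log n)^{-4}$. Unless stated otherwise, the nonconstant components of $x_i$ are independent random signs with zero coefficients.

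Choose a smooth, compactly supported $\varphi\ge0$ with $\sum_{c\in\mathbb Z}\varphi(v-c)^2=1$. The function
$$\prod_{a=1}^d\varphi(v_a)\cdot\exp\Big(2\pi\mathrm i\int_{-\infty}^{v_1}\varphi\Big/\!\int\varphi\Big)$$
has integral zero. Let $\Phi_J(u)$ list the real and imaginary parts of its integer translates at $v=J^{1/d}u$, taken periodically on $[0,1]^d$. Then $|\Phi_J(u)|=1$ and $\int\Phi_J=0$. Each coordinate has support of diameter $O(J^{-1/d})$ on the torus, and boundedly many coordinates are nonzero at any point.

Take $O(\log n)$ fields $\eta_k(u)=g_k^T\Phi_{J_k}(u)$, with $n\le J_k\le n^C$. Take numbers $0\le t_k\le\varpi J_k^{-\gamma/d}$. Let $g$ be standard normal and, independently, let $\theta=(\theta_{ki})\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal. Let $\mathcal E$ be the event that all coordinates of $g$ and $\theta$ are at most $\log n$ in absolute value.

Define a joint law of $(g,\theta,u_1,\dots,u_n)$ by multiplying these Gaussian measures and Lebesgue measure by
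$$1_{\mathcal E}\prod_{i,k}\exp\{t_k\theta_{ki}\eta_k(u_i)-t_k^2\theta_{ki}^2/2\}\tag{13}$$
and normalizing. The marginal law of $(g,\theta)$ is the prior.

Given $(g,\theta)$, the $u_i$ are independent. Their densities tend to one in the Hölder norm of order $\gamma$, and $|p_i-1|\lesssim\max_kt_k\log^3n$. If $|b_k|\le\varpi J_k^{-s/d}$, then $\sum_kb_k\eta_k$ tends to zero in the Hölder norm of order $s$. Thus A.4 and A.5 hold.

Let $R_k$ have zero diagonal and off-diagonal entries $\Phi_{J_k}(u_i)^T\Phi_{J_k}(u_j)$. Put $R=\operatorname{diag}(R_k)$, $T=\operatorname{diag}(t_kI)$ and $\Psi=T\Sigma T$. With probability tending to one, every cube of side $O(n^{-1/d})$ contains $O(\log n)$ points. We work on this event, on which the absolute row sums of $R$ are $O(\log n)$.

**Lemma 3.** *Suppose also that $\|\Sigma^{1/2}TRT\Sigma^{1/2}\|\le1/2$. Then the conditional law of $(\eta_k(u_i))_{k,i}$ given the $u_i$ is within $o(1)$ in total variation of the centered Gaussian law with covariance*
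$$I+R+(I+R)\Big\{\sum_{j\ge0}\Psi(R\Psi)^j\Big\}(I+R).\tag{14}$$

*Proof.* Omit $1_{\mathcal E}$ from (13) and fix the $u_i$. Given $\theta$, the $g_k$ are independent $N(t_k\sum_i\theta_{ki}\Phi_{J_k}(u_i),I)$. Integrating them out multiplies the law of $\theta$ by $\exp(\theta^TTRT\theta/2)$. Hence $\theta$ is centered Gaussian with covariance at most $2\Sigma$, and the covariance of $T\theta$ is the series in braces. This gives (14). Under this Gaussian law, $\mathcal E$ has probability $1-o(1)$ by a union bound. Restoring the indicator therefore changes the law by $o(1)$. ∎

In both proofs below, the covariates have the same law under the two hypotheses. By Lemma 3 and (10), it suffices to show that the conditional means and covariances of the responses, after a common invertible transformation, differ by $o_p(1)$. The two-point inequality for mixtures then bounds $\mathcal R_n$ below by half the distance between the two values of $\lambda$.

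**Proof of Theorem 2(b).**

*Step 1: the hypotheses.* Choose an integer $L$ with $2^{L(S+d/2)}\asymp n^{1/2-2S/d}$. Then $2^{Ld}\lesssim n$. Use fields $\eta_{1l},\eta_{2l}$ for $0\le l\le L$, with
$$J_l=2^{ld}N,\qquad b_l=\varpi J_l^{-s/d},\qquad t_l=\varpi J_l^{-\gamma/d},\qquad a_l=b_lt_l .$$
Let $\delta=ca_0a_L$ for a small $c>0$, and put $\Delta=\delta W$. Then
$$\delta\asymp\varpi^4n^{-3S/(2S+d)},\qquad\delta\sqrt{n2^{-Ld}}\asymp\varpi^4.\tag{15}$$

Put $\nu_l=b_l^2(1+t_l^2)$ and $\tau=1+2\sum_l\nu_l$. Let $Z$ be the symmetric solution of
$$Z+\Delta Z\Delta^T=-\tau(\Delta+\Delta^T),\tag{16}$$
obtained by iteration. Its absolute row sums are $O(\delta)$. The two hypotheses are
$$\lambda=\pm\delta,\qquad\alpha_1=\sum_lb_l(\eta_{1l}\pm\eta_{2l}),\qquad\varepsilon\sim N(0,I\pm\operatorname{diag}Z).$$
Under them, $\tilde Y=(I-\Delta^2)Y=(I\pm\Delta)(m+\varepsilon)$.

*Step 2: a chain of scales.* Join $(1,l)$ to $(2,l')$ when $l+l'\in\{L-1,L\}$. This graph is the path
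$$(2,L),\ (1,0),\ (2,L-1),\ (1,1),\ \dots,\ (2,0),\ (1,L).$$
Place $n\times n$ matrices $X_{ll'}$ on its edges so that
$$\sum_{l'}X_{ll'}=-\nu_l\Delta^T,\quad\sum_{l'}X_{l'l}=-\nu_l\Delta\quad(l<L),\qquad\sum_{l,l'}X_{ll'}=\tfrac12(Z-\operatorname{diag}Z).\tag{17}$$
The total and the first set of equations determine $X_{L0}$. The other matrices are then found successively along the path. All have zero diagonal. Since $\sum_l\nu_l\le1$, all have absolute row and column sums $O(\delta)$.

Let $\Sigma=I+U$, where $U$ is symmetric with block $X_{ll'}/(a_la_{l'})$ at $((1,l),(2,l'))$ and zero blocks off the path. On each edge, $a_la_{l'}\ge a_0a_L$. For small $c$, the absolute row sums of $U$ are therefore at most $1/2$. Lemma 3 applies because $\|TRT\|\lesssim\varpi^2\log n$.

*Step 3: cancellation.* Expanding the series shows that (14) equals
$$(I+\Psi)+(I+\Psi)\tilde R(I+\Psi),\qquad\tilde R=R(I-\Psi R)^{-1}.$$
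Here $\Psi=T^2+\Theta$ with $\Theta=TUT$. Changing the signs of the fields $\eta_{2l}$ replaces $\Theta$ by $-\Theta$. Let $\mathbf b$ stack the blocks $b_lI$. By (17), the two covariances of $\tilde Y$ are
$$(I\pm\Delta)(\tau I\pm Z)(I\pm\Delta)^T+F_\pm^T\tilde R_\pm F_\pm,$$
where
$$F_\pm=(I+T^2\pm\Theta)\mathbf b(I\pm\Delta)^T,\qquad\tilde R_\pm=\sum_{j\ge0}D(\pm\Theta D)^j,\qquad D=R(I-T^2R)^{-1}.$$
By (16), the first term does not depend on the sign.

Write $F_\pm=F^e\pm F^o$ and $\tilde R_\pm=\tilde R^e\pm\tilde R^o$. Block $(1,l)$ of $F_\pm$ is
$$b_l^{-1}\Big(\nu_lI\pm\sum_{l'}X_{ll'}\Big)(I\pm\Delta^T).$$
Block $(2,l)$ has $\sum_{l'}X_{l'l}^T$ in place of the sum. By (17), $F^o$ vanishes except at the two ends of the path, where its norm is $O(\delta/b_L)$. The blocks of $F^e$ have norms $O(b_l)$. Half the difference of the covariances is
$$F^{eT}\tilde R^oF^e+F^{oT}(\tilde R^eF^e+\tilde R^oF^o)+F^{eT}\tilde R^eF^o.\tag{18}$$

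*Step 4: bounding (18).* Let $I_l$ be the coordinate projection onto the nonzero rows of a level-$l$ block of $R$. The matrix $D$ is block diagonal, with $D_l=I_lD_lI_l$ and $\|D\|\lesssim\log n$. Also $\|\Theta\|\|D\|\to0$.

Expand $D(\Theta D)^j$ over walks of length $j$ on the path. At most $2^j$ walks start at a given vertex. Two steps change the level by at most one, and so change $b_l$ by a factor of at most $2^s$. The sums below therefore converge geometrically.

Only odd walks enter $F^{eT}\tilde R^oF^e$. Bound the first edge, whose $\Theta$-block is $X_{ll'}/(b_lb_{l'})$ or its transpose, in Frobenius norm. Bound the remaining even number of steps in spectral norm. This gives
$$\|F^{eT}\tilde R^oF^e\|_F\lesssim\log^2n\sum_{\text{edges}}\|I_lX_{ll'}I_{l'}\|_F .$$

At either end of the path, the blocks of $\tilde R^eF^e$ and $\tilde R^oF^o$ have the form
$$I_L\times\{\text{a matrix of norm }O(b_L\log n)\}.\tag{19}$$
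For $\tilde R^eF^e$, this follows by summing over even walks. For $\tilde R^oF^o$, a walk must cross the whole path. Then $j\ge2L+1$, and $\delta/b_L\lesssim b_0\le2^{sj/2}b_L$.

Given $(g,\theta)$, the $u_i$ are independent with densities at most 2. A given unit is thus selected by $I_l$ with probability $O(2^{-ld})$. For $i\ne j$, the probability that $I_l$ selects $i$ and $I_{l'}$ selects $j$ is $O(2^{-(l+l')d}+1/n)$. Since $X_{ll'}$ has zero diagonal,
$$E\|I_lX_{ll'}I_{l'}\|_F^2\lesssim\delta^2n2^{-Ld}.$$
The same bound holds for $b_L^2E\|I_LF^o_{\rm end}\|_F^2$, where $F^o_{\rm end}$ is either end block. By (15), the Frobenius norm of (18) is $O_p(\varpi^4\log^3n)=o_p(1)$. This proves the first assertion.

*Step 5: strong instruments.* Let $z\in\{-1,1\}^n$ be the second regressor, with coefficient one. Let $\mathbf N$ be the block column whose only nonzero block is $-\Delta/b_L$, at $(2,L)$. Multiply (13) by $\exp(\theta^T\Sigma^{-1}T^{-1}\mathbf Nz)$.

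The absolute row and column sums of $\Sigma^{-1}T^{-1}\mathbf N$ are $O(a_0)$. Given $(g,\theta)$, the $z_i$ are therefore independent of each other and of the $u_i$, with means $o(1)$. So A.5 still holds.

In the proof of Lemma 3, the covariances are unchanged. The vector $\theta$ acquires the mean $(I-\Sigma TRT)^{-1}T^{-1}\mathbf Nz$, whose entries are $o(1)$. The fields acquire the mean $\{I+(I+\Psi)\tilde R\}\mathbf Nz$. The two means of $\tilde Y$ are consequently
$$(I-\Delta^2)z\pm F_\pm^T\tilde R_\pm\mathbf Nz .$$
They differ by $2(\tilde R^eF^e+\tilde R^oF^o)^T\mathbf Nz$. By (19), this vector has length $O(|I_L\Delta z|\log n)=O_p(\varpi^4\log n)=o_p(1)$. ∎

**Proof of Theorem 3.** Let $J$ be the least power of $2^d$ satisfying
$$J\ge K_*,\qquad hJ^{-2S/d}\le1,\qquad hJ^{-2S/d}\sqrt{nM/J}\le1 .$$
Put $b=\varpi J^{-s/d}$, $t=\varpi J^{-\gamma/d}$ and $H_J=b^2t^2h$. Then
$$H_J\asymp\varpi^4\min\{1,H,H'\},\qquad t^4nh/J\le\varpi^4.\tag{20}$$

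*Step 1: moment matching.* We use duality with polynomial approximation, as in Lepski et al. (1999). Let $j_0=\lceil2\log n\rceil$. Markov's inequality for polynomials states that $|\pi'(0)|\le2j_0^2\max_{[0,1]}|\pi|$ when $\deg\pi\le j_0$. By separation and Carathéodory's theorem, there are at most $j_0+2$ points $\tau_k\in[0,1]$ and weights $\varsigma_k$ with
$$\sum_k|\varsigma_k|\le1,\qquad\sum_k\varsigma_k\tau_k^j=\frac{1\{j=1\}}{2j_0^2}\quad(1\le j\le j_0).\tag{21}$$
Use one field for each $k$, with $J_k=J$ and $t_k^2=t^2\tau_k$. Add one more field with $t_k=0$. Let $\theta_{ki}$ be constant within groups, and independent across groups and fields. Thus $\Sigma=I\otimes hP_g$. All the $R_k$ equal one matrix, which we now call $R$.

*Step 2: the condition of Lemma 3.* We need $t^2h\|P_gRP_g\|\le1/2$. This is analogous to being below the detection threshold of a block model (Mossel et al., 2015).

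Let $\mathbf e_i\in\mathbb R^M$ indicate the group of unit $i$, and put $\Phi_i=\Phi_J(u_i)$. Then
$$h\|P_gRP_g\|=\Big\|\sum_{i\ne j}\mathbf e_i\mathbf e_j^T\,\Phi_i^T\Phi_j\Big\|.$$
Condition on $(g,\theta)$, and write $\Phi_i=\bar\Phi_i+\tilde\Phi_i$ with $\bar\Phi_i=E\Phi_i$. Since $\int\Phi_J=0$, we have $|\bar\Phi_i|^2\lesssim t^2\log^6n/J$. Also $E\Phi_i\Phi_i^T\preceq(C/J)I$. The part of the sum containing two means thus has norm $O(nht^2\log^6n/J)$. Each mixed part has expected squared Frobenius norm $O(n^2ht^2\log^6n/J^2)=O(nh/J)$.

The centered part is four times the average, over all subsets $\mathcal S$ of the units, of
$$\sum_{i\in\mathcal S}\mathbf e_i(X\tilde\Phi_i)^T,\qquad X=\sum_{j\notin\mathcal S}\mathbf e_j\tilde\Phi_j^T .$$
Condition on the units outside $\mathcal S$. Let $\bar n$ be one plus the largest number of them in the support of a coordinate of $\Phi_J$; then $E\bar n\lesssim\log n$. The absolute row and column sums of $X$ are $O(h)$ and $O(\bar n)$, respectively. Hence $\|X\|^2\lesssim h\bar n$ and $\|X\|_F^2\lesssim n\bar n$.

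The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) applies to independent centered matrices $S_i$ of order at most $n$ with $\|S_i\|\le r_0$. It gives
$$E\Big\|\sum_iS_i\Big\|\lesssim\sqrt{v\log n}+r_0\log n,\qquad v=\max\Big\{\Big\|\sum_iES_iS_i^T\Big\|,\Big\|\sum_iES_i^TS_i\Big\|\Big\}.$$
Here $r_0\lesssim\bar n$ and $v\lesssim\bar n\,nh/J$. The centered part is therefore $O_p(\log^2n\,(1+\sqrt{nh/J}))$. By (20), $t^2h\|P_gRP_g\|=o_p(1)$.

*Step 3: the hypotheses.* Define $\delta>0$ by $(1+b^2)(2\delta+\delta^2)=H_J/(2j_0^2)$. Put
$$b_{0k}^2=b^2\max(\varsigma_k,0),\qquad b_{1k}^2=b^2\max(-\varsigma_k,0)/(1+\delta)^2 .$$
Choose the amplitudes of the extra field so that $\sum_kb_{0k}^2=\sum_kb_{1k}^2=b^2$.

Under the first hypothesis, $\lambda=0$, $\alpha_1=\sum_kb_{0k}\eta_k$ and $\varepsilon\sim N(0,I)$.

Under the second, choose $\lambda>0$ so that $\sigma=1+\lambda/(h-1)$ satisfies $\sigma/(1-\lambda)=1+\delta$. Then $\lambda\asymp\delta$ and $\sigma(I-\lambda W)^{-1}=I+\delta P_g$. Take $\alpha_1=\sigma\sum_kb_{1k}\eta_k$ and $\varepsilon\sim N(0,\sigma^2I)$.

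By (14), the two covariances of $Y$ are $\mathbf C_0$ and $(I+\delta P_g)\mathbf C_1(I+\delta P_g)$, where
$$\mathbf C_a=(1+b^2)I+b^2R+\sum_kb_{ak}^2(I+R)\mathbf G_k(I+R),\qquad\mathbf G_k=\sum_{j\ge1}(t^2h\tau_k)^jP_g(P_gRP_g)^{j-1}.$$
By (21),
$$\sum_k\{b_{0k}^2-(1+\delta)^2b_{1k}^2\}\mathbf G_k=\frac{H_J}{2j_0^2}P_g+\mathbf E,\qquad\|\mathbf E\|_F\lesssim2^{-j_0}\sqrt n\to0 .$$
The displayed multiple of $P_g$ cancels $(1+b^2)\{(I+\delta P_g)^2-I\}$.

Every other term in the difference of the covariances contains a factor $RP_g$ or $P_gR$. Since $\|\mathbf G_k\|\le2t^2h$, $\delta\le H_J$ and $\|R\|\lesssim\log n$, these terms have total Frobenius norm $O(H_J\|RP_g\|_F\log n)$.

Given $(g,\theta,u_i)$, the $R_{ij}$ are independent over $j$, with means and second moments $O(1/J)$. Thus $E\|RP_g\|_F^2\lesssim nM/J$. By the choice of $J$, the covariances differ by $O_p(\varpi^4\log n)+o(1)=o_p(1)$. Finally, (20) gives $\lambda\asymp(\log n)^{-18}\min\{1,H,H'\}$. ∎
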